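# An algebraic proof of Zheng's improved Hoeffding inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng sharpened Hoeffding's inequality for independent $[0,1]$-valued random variables by using the variance of their means. This paper gives a short proof of the same bound from the three facts behind Hoeffding's own proof: Markov's inequality, convexity of the exponential, and the ordinary arithmetic-geometric mean inequality. The only extra device is to merge the factors of a product two at a time.

## 1 Introduction

Hoeffding's inequality [6] is a basic tail estimate for sums of bounded independent random variables. It depends on their means only through the average, and Zheng [8] obtained a closed-form improvement that also uses the spread of the means. We first recall the classical result with its proof, whose first step will be reused.

Throughout, $X_1,\dots,X_n$ are independent random variables with values in $[0,1]$ almost surely, and

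$$
\bar X=\frac1n\sum_{i=1}^nX_i,\quad p_i=\mathrm E(X_i),\quad p=\frac1n\sum_{i=1}^np_i,\quad q=1-p,\quad \sigma^2=\frac1n\sum_{i=1}^n(p_i-p)^2 .
$$

We assume $p>0$, as is implicit in [8]. If $p=0$, then $\bar X=0$ almost surely and the formulas below are undefined.

**Theorem 1. (Hoeffding)** *For $0<t<q$,*

$$
P(\bar X>p+t)\le\left[\left(\frac p{p+t}\right)^{p+t}\left(\frac q{q-t}\right)^{q-t}\right]^n\equiv U_H. \tag{1}
$$

*Proof.* Let $s>1$. Convexity gives $s^x\le1+x(s-1)$ on $[0,1]$. By Markov's inequality and independence,

$$
P(\bar X>p+t)\le s^{-n(p+t)}\prod_{i=1}^n\mathrm E\,s^{X_i}\le s^{-n(p+t)}\prod_{i=1}^n\bigl(1+p_i(s-1)\bigr). \tag{2}
$$

The arithmetic-geometric mean (AM-GM) inequality bounds the last product by $(q+ps)^n$. Taking $s=s_0=\frac{(p+t)q}{p(q-t)}$ gives Eq. (1). □

In place of AM-GM, Zheng invokes a refinement due to Cartwright and Field [3]. We show that ordinary AM-GM is enough, provided it is applied to different factors. These come from a variant of the classical smoothing step $(x,y)\mapsto(m,\,x+y-m)$, where $m$ is the mean; see [5, Section 2.6] and [4]. The usual smoothing argument records only that the product does not decrease. We also record the gain at each step, and observe that the gains add up to the variance term.

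## 2 The proof of the improved inequality

The following statement is the equal-weight lower bound of Cartwright and Field [3]. We prove it from scratch.

**Lemma 1.** *If $x_1,\dots,x_n\in(0,b]$ have mean $m$, then*

$$
\prod_{i=1}^nx_i\le\left(m-\frac1{2bn}\sum_{i=1}^n(x_i-m)^2\right)^n. \tag{3}
$$

*Proof.* While the list has at least two entries, remove a smallest entry $m-u$ and a largest entry $m+v$, so that $u,v\ge0$, and insert the single entry $z=m-u+v$. The mean is still $m$. Also $z\in(0,b]$, since $z$ lies between the two removed entries. Hence

$$
(m-u)(m+v)=mz-uv\le z\left(m-\frac{uv}b\right),\qquad u^2+v^2=(z-m)^2+2uv. \tag{4}
$$

By the first relation, $m-uv/b$ is positive, and the product of the old list is at most this factor times the product of the new list. By the second, the sum of squared deviations from $m$ drops by $2uv$.

After $n-1$ merges, only the entry $m$ remains. Let $\delta_k$ be the value of $uv$ at the $k$th merge, and put $\delta_n=0$. Then $2\sum_k\delta_k=\sum_i(x_i-m)^2$, and AM-GM gives

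$$
\prod_{i=1}^nx_i\le\prod_{k=1}^n\left(m-\frac{\delta_k}b\right)\le\left(m-\frac1{bn}\sum_{k=1}^n\delta_k\right)^n,
$$

which is Eq. (3). □

**Theorem 2. (Zheng [8])** *In the setting of Section 1, let $0<t<q$ and put*

$$
A=(q-t)\left(p-\frac{\sigma^2}2\right),\quad B=-(p+t)(q+\sigma^2),\quad C=\frac{\sigma^2}2(1+p+t),\quad w=\frac{-B+\sqrt{B^2-4AC}}{2A}.
$$

*Then*

$$
P(\bar X>p+t)\le w^{-n(p+t)}\left(q+pw-\frac{\sigma^2(w-1)^2}{2w}\right)^n\equiv U_N. \tag{5}
$$

We need just one property of $w$. It follows from the relations $A>0$ and $A+B+C=-t$, both observed in [8] and verified again here.

**Lemma 2.** *The number $w$ is real and greater than $1$.*

*Proof.* Since $\sigma^2\le\frac1n\sum_ip_i^2\le p$, we have $A>0$. Collecting the terms in $\sigma^2$ gives

$$
A+B+C=(q-t)p-(p+t)q+\frac{\sigma^2}2(1-p-q)=-t.
$$

Thus $B^2-4AC=(2A+B)^2+4At>(2A+B)^2$. Its square root is therefore real and exceeds $2A+B$, which says that $w>1$. □

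*Proof of Theorem 2.* By Lemma 2 we may take $s=w$ in Eq. (2). The factors $x_i=1+p_i(w-1)$ lie in $[1,w]$, have mean $m=q+pw$, and satisfy $\sum_i(x_i-m)^2=n\sigma^2(w-1)^2$. Lemma 1 with $b=w$ gives Eq. (5). □

**Remark 1.** Let $p_M=\max_ip_i$. Taking $b=1+p_M(w-1)$ in the last step also proves the sharper bound of [8, Remark 1]:

$$
P(\bar X>p+t)\le w^{-n(p+t)}\left(q+pw-\frac{\sigma^2(w-1)^2}{2(1+p_M(w-1))}\right)^n.
$$

**Remark 2.** The proof works with any $s>1$ in place of $w$, so it requires no optimization. To see why $w$ is nevertheless the best choice, write the resulting bound as $F(s)^n$, where

$$
F(s)=s^{-(p+t)}\left[\left(p-\frac{\sigma^2}2\right)s+q+\sigma^2-\frac{\sigma^2}{2s}\right]>0 .
$$

Then $F'(s)=s^{-(p+t)-2}(As^2+Bs+C)$. The quadratic equals $-t$ at $s=1$ and has $w$ as its larger root, so $w$ minimizes $F$ on $[1,\infty)$. In particular, $U_N\le F(s_0)^n\le U_H$.

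## 3 Comparisons

The proof in [8] has two parts beyond Eq. (2). The first is Eq. (3), which is quoted from [3], where it is proved by induction and calculus. The second consists of differentiating the exponent, expanding the discriminant in full, and testing both roots by cases. Here the two relations in Eq. (4) replace the first part, and one completed square replaces the second.

There are other routes to Eq. (3). Alzer [2] proved a stronger inequality, in which deviations are measured from the geometric mean $G$. The shortest earlier route that we know is Mercer's [7]. It estimates $r-1-\log r$ on each side of $r=1$ by the Hermite–Hadamard integral inequality, and sums the estimates at $r=x_i/G$. Eq. (3) follows after bounding the denominators and recentering the squares from $G$ to $m$. That argument is also brief, and it yields more than is needed here. The advantage of merging lies in its tools: it needs no logarithm, integral estimate or change of center, only arithmetic and the single use of AM-GM already present in Hoeffding's proof.

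The idea of making AM-GM improve itself appears in Aldaz [1], who applies it to the numbers $\sqrt{x_i}$ and obtains $m-G\ge\operatorname{var}(\sqrt{x})$. This gives Eq. (3) with $4b$ in place of $2b$, and hence only half of the correction in Eq. (5). Merging keeps the full constant.

## 4 Conclusions

Zheng's bound for independent $[0,1]$-valued variables, including its refinement through the largest mean, follows from the same three facts as Hoeffding's bound. Each merge of two factors lowers their sum of squared deviations by $2uv$ and releases a factor $m-uv/b$. Averaging the released factors produces exactly the variance correction.
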